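\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Escaping the supercritical case]{Conditioning of real linear ordinary differential equations: how many initial values escape the supercritical case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A real equation $y'(t)=Ay(t)$ can be \emph{supercritical}: every initial value has a large relative condition number at arbitrarily late times. We ask how large a subspace of initial values must be in order to contain, at each late time, a well-conditioned one. We use the Euclidean norm and take the worst case over the matrices whose rightmost eigenvalues are $m$ simple conjugate pairs with prescribed frequencies. If the frequencies have rank $r$ over the rationals, there is no finite bound for subspaces of dimension $r$. For dimension $r+1$, the best bound is the arithmetic height of the frequencies, up to factors depending only on $m$. For two pairs with frequency ratio $p/q<1$ in lowest terms, it lies between $q/9$ and $20q$. Larger subspaces are also estimated. For reciprocal matrices of order $n$, a subspace of dimension at most $\sqrt{2n}$ gives a bound depending only on $n$ at all times, and the order $\sqrt n$ is optimal.
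\end{abstract}

\maketitle

\section{Introduction}

Let $A\in\R^{n\times n}$ and let $y(t)=\e^{tA}y_0$ be the solution of the Ordinary Differential Equation (ODE)
\begin{equation}\label{ode}
y'(t)=Ay(t),\qquad y(0)=y_0\in\R^n\setminus\{0\}.
\end{equation}
We use the Euclidean norm and its induced matrix norm. The largest factor by which a relative error in $y_0$ can be magnified in $y(t)$ is the \emph{pointwise condition number}
\[
K(t,y_0):=\frac{\|\e^{tA}\|\,\|y_0\|}{\|\e^{tA}y_0\|}.
\]

Its long-time form was obtained by Maset in \cite{M0} and analyzed for generic real matrices in \cite{M1}. Suppose that the rightmost eigenvalues are one simple conjugate pair, with unit right and left eigenvectors $v$ and $w$, and put $V_1=|v^Tv|$ and $W_1=|ww^T|$. Section 5 of \cite{M1} identifies a \emph{supercritical case}: if $(1-V_1)/(1-W_1)$ is small, then $K(t,y_0)$ returns to large values forever, whatever $y_0$ is.

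In that situation no single initial value works, but a plane of them does. For a subspace $E\neq\{0\}$ of $\R^n$, let
\[
K(t,E):=\min_{0\ne y_0\in E}K(t,y_0)=\frac{\|\e^{tA}\|}{\|\e^{tA}|_E\|}.
\]
If $E$ is spanned by $\mathrm{Re}\,w^T$ and $\mathrm{Im}\,w^T$, then $K(t,E)\to1$ as $t\to+\infty$. This raises the question of the present paper. \emph{When several conjugate pairs are rightmost, how many initial values are needed to escape the supercritical case, and how good a bound do they give?} Several rightmost pairs are the rule for coupled undamped oscillators. The obstructions we find also persist, over a finite time, under perturbations of $A$ (Remark \ref{open}).

The answer is arithmetic. Fix $m$ frequencies $\omega=(\omega_1,\ldots,\omega_m)$. Let $\K_k(\omega)$ be the long-time value of $K(t,E)$ for the best $k$-dimensional subspace $E$ and the worst matrix having simple rightmost pairs with these frequencies. Let $r$ be the rank of the frequencies over $\mathbb{Q}$ and let $h$ be their height. The precise definitions are in Section 2. We prove that
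\[
\K_r(\omega)=+\infty\qquad\text{and}\qquad 9^{\,r-m}\,h\ \le\ \K_{r+1}(\omega)\ \le\ 5\cdot2^r(r+1)!\,h .
\]
For example, with frequencies $1$ and $2$, some plane gives the bound $40$, however non-normal $A$ is. With frequencies $1$ and $2.001$, the best plane can be worse than $1273$. With frequencies $1$ and $\sqrt2$, it can be arbitrarily bad.

The paper \cite{M1} treats $m=1$ and single initial values, and we know of no earlier determination of $\K_k(\omega)$ for several pairs. At one fixed time, random vectors estimate a matrix norm \cite{Dixon}. For countably many times, Ball's plank theorem \cite{Ball} gives one orbit that is large relative to the operator norms, but with a loss that grows along the sequence \cite{MV}. Neither result gives a bound that is uniform in time.

Our main upper bound borrows the idea of maximizing a polynomial in order to stay away from its zeros, from Ortega-Moreno \cite{OM}, Zhao \cite{Zhao}, and Glazyrin, Karasev and Polyanskii \cite{GKP}. We apply it to an averaged logarithm of a resultant, a kind of quantity familiar in transcendence theory \cite{Ph}. The matrices in our lower bounds extend the third numerical example of \cite{M1}.

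\subsection{Plan of the paper}

Section 2 fixes the notation and reduces the question to one about trigonometric polynomials. Section 3 proves an upper bound that holds for any Jordan structure. Section 4 proves the matching lower bounds, states the main result (Theorem \ref{main}) and gives an example. Section 5 deals with larger subspaces. Section 6 shows that reciprocal systems need far fewer initial values. Section 7 is the conclusion. Two technical lemmas are proved in the appendices.

\section{The numbers $\kappa_k(A)$, $\K_k(\omega)$ and $\kappa_k[M]$}

\subsection{The numbers $\kappa_k(A)$ and $\K_k(\omega)$}

For $k\ge1$, let
\[
\kappa_k(A):=\inf_{1\le\dim E\le k}\ \limsup_{t\to+\infty}K(t,E).
\]
This number is at least $1$ and is nonincreasing in $k$. In the supercritical case of \cite{M1}, $\kappa_1(A)$ is large. If $y_1,\ldots,y_k$ is an orthonormal basis of $E$, then
\[
K(t,E)\le\min_iK(t,y_i)\le\sqrt k\,K(t,E).
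\]
So, up to a factor $\sqrt k$, we may equally speak of $k$ individual initial values.

Let $\omega_1,\ldots,\omega_m$, $m\ge1$, be distinct positive numbers. Let $\mathcal A(\omega)$ be the set of real matrices, of any order, whose rightmost eigenvalues are simple and are exactly $\rho\pm\im\omega_1,\ldots,\rho\pm\im\omega_m$ for some $\rho\in\R$. We set
\[
\K_k(\omega):=\sup_{A\in\mathcal A(\omega)}\kappa_k(A).
\]

\subsection{The rank $r$ and the height $h$}

The additive group generated by the frequencies is free, of some rank $r$ with $1\le r\le m$. Choose a basis $\nu=(\nu_1,\ldots,\nu_r)$ of it and write $\omega_j=a_j\cdot\nu$. The vectors $a_j$ generate $\Z^r$. The \emph{height} is
\[
h:=\max_{j_1,\ldots,j_r}|\det(a_{j_1},\ldots,a_{j_r})|,
\]
and it does not depend on the basis. If $r=m$, then $h=1$. If $r=1$, the frequencies are proportional to positive integers with no common divisor, and $h$ is the largest of these integers.

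Let $\T:=\R/2\pi\Z$. By Kronecker's theorem, $\{t\nu:t\ge t_0\}$ is dense in $\T^r$ for every $t_0$. For $\theta\in\T^r$ we write $\vartheta_j=\vartheta_j(\theta):=a_j\cdot\theta$, so that $\vartheta_j(t\nu)=\omega_jt$.

\subsection{The number $\kappa_k[M]$}

Let $M$ be a function whose values are real matrices of a fixed size. We denote by $\kappa_k[M]$ the infimum of the numbers $c$ for which some subspace $E$ of dimension at most $k$ satisfies
\[
\|M(\theta)\|\le c\,\|M(\theta)|_E\|\quad\text{for all }\theta .
\]
The infimum of the empty set is $+\infty$. We use three elementary properties.
\begin{itemize}
\item[(P1)] $\kappa_k[M]$ is not changed by a nonzero constant factor, by orthogonal changes of bases, by adding zero rows or columns, or by restricting a continuous $M$ to a dense set.
\item[(P2)] If $M_l\to M$ pointwise, then $\kappa_k[M]\le\liminf_l\kappa_k[M_l]$. To see this, pass to a convergent subsequence of the subspaces.
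\item[(P3)] If $f$ is a row of length $k+1$, then $\kappa_k[f]$ is the infimum of the numbers $c$ for which some unit row $\xi$ satisfies $\|f(\theta)\|\le c\,\dist(f(\theta),\R\xi)$ for all $\theta$. Here $E$ is the hyperplane orthogonal to $\xi$.
\end{itemize}

\subsection{The matrix $M(\theta)$ of an ODE}

Let $A$ be any real matrix. Let $\rho$ be the real part of its rightmost eigenvalues, and let $\ell+1$ be the largest order of a Jordan block among them. For a rightmost eigenvalue $\lambda$ with spectral projector $P_\lambda$, put $C_\lambda:=(A-\lambda I)^\ell P_\lambda/\ell!$. Put $C_\rho:=0$ if $\rho$ is not an eigenvalue.

Suppose that the distinct positive imaginary parts of the rightmost eigenvalues are $\omega_j=b_j\cdot\nu'$, $j=1,\ldots,m$, with $b_j\in\Z^s$ and $\nu'\in\R^s$. Define
\[
M(\theta):=C_\rho+2\,\mathrm{Re}\sum_{j=1}^m\e^{\im b_j\cdot\theta}C_{\rho+\im\omega_j},\qquad\theta\in\T^s .
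\]
Long-time forms of $\e^{tA}$ are the subject of \cite{M0}. We need only the following simple fact.

\begin{lemma}\label{asym}
We have $\kappa_k(A)\le\kappa_k[M]$, with equality if the entries of $\nu'$ are rationally independent.
\end{lemma}

\begin{proof}
The Jordan form gives $\e^{tA}=t^\ell\e^{\rho t}(M(t\nu')+o(1))$. The matrix $P_\lambda M(\theta)$ is a unimodular multiple of $C_\lambda$, and some $C_\lambda$ is nonzero. Hence $M$ never vanishes on $\T^s$. The function $\phi_E(\theta):=\|M(\theta)|_E\|/\|M(\theta)\|$ is therefore continuous, and $1/K(t,E)=\phi_E(t\nu')+o(1)$. Thus $\liminf_t1/K(t,E)\ge\min\phi_E$. In the independent case, equality holds by Kronecker's theorem.
\end{proof}

\section{An upper bound from the resultant}

\subsection{The resultant $R$}

Let $s\ge1$ and $k=s+1$. Let $S\subset\Z^s$ be a finite set that generates $\Z^s$, with $0\in S=-S$. Put
\[
d:=s!\,\mathrm{vol}(\mathrm{conv}\,S).
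\]
Consider rows $f=(f_1,\ldots,f_k)$ of complex linear combinations of the functions $\e^{\im a\cdot\theta}$, $a\in S$. By \cite[Chapter 8, Section 2]{GKZ}, there is a nonzero polynomial $R(f)$ in their coefficients, the \emph{resultant}, such that:
\begin{itemize}
\item[(R1)] $R(f)=0$ if $f(\theta)=0$ for some $\theta\in\T^s$;
\item[(R2)] $R(fB)=(\det B)^dR(f)$ for every $B\in\C^{k\times k}$.
\end{itemize}

\subsection{A plank inequality for trigonometric matrices}

A \emph{standard complex Gaussian} vector has independent entries with density $\pi^{-1}\e^{-|z|^2}$. Each entry $g_1$ satisfies $\E\log|g_1|=-\gamma_{\rm E}/2$, where $\gamma_{\rm E}$ is Euler's constant. The following lemma is proved in Appendix \ref{AA}.

\begin{lemma}\label{jensen}
Let $p$ be a polynomial on $\C^k$ with $p(0)\ne0$ and $p(\zeta)=0$. If $g$ is a standard complex Gaussian vector and $\sigma>0$, then
\[
\E\log|p(\sigma g)|\ge\log|p(0)|+\log\frac{\sigma}{\|\zeta\|}-\frac{\gamma_{\rm E}}2 .
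\]
\end{lemma}

The bound in the next proposition depends neither on the size of the matrices nor on their coefficients.

\begin{proposition}\label{plank}
Let $M(\theta)$ be a real matrix whose entries are linear combinations of the functions $\e^{\im a\cdot\theta}$, $a\in S$. Then $\kappa_{s+1}[M]\le5(s+1)d$.
\end{proposition}

\begin{proof}
Let $M$ have $n$ columns. We may assume $n>k$, since otherwise $E=\R^n$ works. Because $S=-S$, the real-valued rows $f$ form a real form of the space of all rows. So $R\neq0$ on a dense set of them. By (P2), we may assume that the first $k$ entries of the first row of $M$ have nonzero resultant.

\emph{Choice of the subspace.} Let $u$ be a standard complex Gaussian row and set
\[
\psi(Y):=\E\log|R(uMY)|\in[-\infty,+\infty),\qquad Y\in\C^{n\times k}.
\]
Since $R(uMY)$ is a polynomial in $(u,Y)$, the positive parts of all the logarithms below are integrable. This justifies the exchanges of integrals, and by Fatou's lemma it makes $\psi$ upper semicontinuous. The value $\psi(Y)$ is finite exactly when $u\mapsto R(uMY)$ is not the zero polynomial. This holds when $Y$ consists of the first $k$ columns of the identity.

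Hence $\psi$ attains a finite maximum $\psi_0$, at some $Y_0$, over the real $n\times k$ matrices with orthonormal columns. Let $E$ be the range of $Y_0$. By (R2) and the QR factorization, every real $Y$ of rank $k$ satisfies
\begin{equation}\label{real}
\psi(Y)\le\psi_0+\tfrac d2\log\det(Y^TY).
\end{equation}

Fix $\theta$, and choose a unit vector $w\perp E$ with $\|M(\theta)w\|=\|M(\theta)|_{E^\perp}\|$. For a row $\xi\in\C^k$, put
\[
p_u(\xi):=R\big(uM(Y_0+w\xi)\big),\qquad \phi(\xi):=\E\log|p_u(\xi)| .
\]
Then $\phi(0)=\psi_0$.

\emph{The function $\phi$ grows slowly.} We claim that
\begin{equation}\label{slow}
\phi(\xi)\le\psi_0+d\,\|\xi\|,\qquad\xi\in\C^k.
\end{equation}
For real $\xi$, (\ref{real}) reads $\phi(\xi)\le\psi_0+\frac d2\log(1+\|\xi\|^2)$, which implies (\ref{slow}). Now let $\xi=\alpha+\im\beta$ with $\alpha,\beta$ real and $\beta\neq0$. Every polynomial $q$ in one variable satisfies Poisson's inequality
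\[
\log|q(\im)|\le\int_\R\log|q(x)|\frac{dx}{\pi(1+x^2)},
\]
with equality if $q$ has no zero in the open upper half-plane. Apply it to $q(x)=p_u(\alpha+x\beta)$ and average over $u$. We get
\[
\phi(\xi)\le\psi_0+\frac d2\int_\R\log\big(1+\|\alpha+x\beta\|^2\big)\frac{dx}{\pi(1+x^2)} .
\]
For real $x$ we can write $1+\|\alpha+x\beta\|^2=\big|c+x\|\beta\|\big|^2$, with $|c|^2=1+\|\alpha\|^2$ and $\mathrm{Im}\,c>0$. By the equality case, the integral equals $2\log\big|c+\im\|\beta\|\big|$. Since
\[
\big|c+\im\|\beta\|\big|\le\sqrt{1+\|\alpha\|^2}+\|\beta\|\le1+\tfrac12\|\xi\|^2+\|\xi\|\le\e^{\|\xi\|},
\]
(\ref{slow}) follows.

\emph{The zeros of $p_u$ force $\phi$ to grow.} Suppose $M(\theta)w\ne0$. For almost every $u$ we have $p_u(0)\neq0$ and $uM(\theta)w\ne0$. The row
\[
\zeta_u:=-\frac{uM(\theta)Y_0}{uM(\theta)w}
\]
satisfies $uM(\theta)(Y_0+w\zeta_u)=0$, so $p_u(\zeta_u)=0$ by (R1). In particular $\zeta_u\ne0$, and hence $M(\theta)Y_0\neq0$. Let $\|\cdot\|_F$ be the Frobenius norm. Jensen's inequality for the numerator and the exact expectation for the denominator give
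\[
\E\log\|\zeta_u\|\le\log\|M(\theta)Y_0\|_F-\log\|M(\theta)w\|+\frac{\gamma_{\rm E}}2 .
\]
Apply Lemma \ref{jensen} to each $p_u$, average over $u$, and use (\ref{slow}) with $\E\|g\|\le\sqrt k$. This yields
\[
\psi_0+d\sigma\sqrt k\ \ge\ \E\,\phi(\sigma g)\ \ge\ \psi_0+\log\sigma-\gamma_{\rm E}+\log\frac{\|M(\theta)w\|}{\|M(\theta)Y_0\|_F}.
\]
With $\sigma=1/(d\sqrt k)$, we obtain
\[
\|M(\theta)w\|\le\e^{1+\gamma_{\rm E}}d\sqrt k\,\|M(\theta)Y_0\|_F\le\e^{1+\gamma_{\rm E}}dk\,\|M(\theta)|_E\| .
\]
This is also true when $M(\theta)w=0$. Since $\e^{2+2\gamma_{\rm E}}<24$,
\[
\|M(\theta)\|^2\le\|M(\theta)|_E\|^2+\|M(\theta)w\|^2\le25\,d^2k^2\,\|M(\theta)|_E\|^2 .
\]
The subspace $E$ does not depend on $\theta$, so the proof is complete.
\end{proof}

\subsection{The bound for an ODE}

The next theorem allows any Jordan structure, and it allows a real rightmost eigenvalue besides the pairs.

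\begin{theorem}\label{upper}
Let $A$ be a real matrix whose rightmost eigenvalues have the distinct positive imaginary parts $\omega_1,\ldots,\omega_m$, $m\ge1$. Suppose that $\omega_j=b_j\cdot\nu'$, where $\nu'\in\R^s$ and the integer vectors $b_j$ generate $\Z^s$. Let $H:=\max|\det(b_{j_1},\ldots,b_{j_s})|$. Then
\[
\kappa_{s+1}(A)\le5\cdot2^s(s+1)!\,H .
\]
\end{theorem}

\begin{proof}
Use Lemma \ref{asym} and Proposition \ref{plank} with $S=\{0,\pm b_1,\ldots,\pm b_m\}$. Take $s$ of the vectors $b_j$ that attain $H$. By Cramer's rule, every $b_j$ is a combination of them with coefficients in $[-1,1]$. Hence $\mathrm{vol}(\mathrm{conv}\,S)\le2^sH$.
\end{proof}

\section{The worst case for $k\le r+1$}

\subsection{From rows to matrices}

Let $\mathcal F$ be the real span of the $2m$ functions $\cos\vartheta_j$ and $\sin\vartheta_j$ on $\T^r$. A row with entries in $\mathcal F$ can be imitated by an ODE with one additional damped component.

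\begin{lemma}\label{realize}
Let $f$ be a row of length at most $2m$ with entries in $\mathcal F$. The supremum of $\kappa_k(A)$ over the matrices $A\in\mathcal A(\omega)$ of order $2m+1$ is at least $\kappa_k[f]$.
\end{lemma}

\begin{proof}
By (P1), we may assume that the length is $2m$. Then
\[
f=(\cos\vartheta_1,\sin\vartheta_1,\ldots,\cos\vartheta_m,\sin\vartheta_m)\,T
\]
for a real square matrix $T$. By (P2), we may assume that $T$ is invertible. Let $B_0$ be block diagonal with blocks $\left[\begin{smallmatrix}0&\omega_j\\-\omega_j&0\end{smallmatrix}\right]$. Put $B:=T^{-1}B_0T$ and $u:=(1,0,\ldots,1,0)T$, so that $u\e^{tB}=f(t\nu)$. The matrix
\[
A_L:=\begin{bmatrix}B&0\\Lu(B+I)&-1\end{bmatrix}
\quad\text{has}\quad
\e^{tA_L}=\begin{bmatrix}\e^{tB}&0\\Lu(\e^{tB}-\e^{-t}I)&\e^{-t}\end{bmatrix},
\]
and $A_L\in\mathcal A(\omega)$. Its matrix $M_L(\theta)$ satisfies $M_L/L\to\left[\begin{smallmatrix}0&0\\f&0\end{smallmatrix}\right]$ as $L\to+\infty$. Lemma \ref{asym}, (P1) and (P2) give $\liminf_L\kappa_k(A_L)\ge\kappa_k[f]$.
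\end{proof}

\subsection{The group $G$ and the rows $f_N$}\label{G}

Number the frequencies so that $|\det(a_1,\ldots,a_r)|=h$. Then
\[
G:=\{\theta\in\T^r:\vartheta_1=\cdots=\vartheta_r=0\}
\]
is a group of order $h$. For a row $z$ of length $l\in\{1,2\}$ with entries in $\mathcal F$, put
\[
f_N:=(z,\ N\sin\vartheta_1,\ \ldots,\ N\sin\vartheta_r).
\]
When $N$ is large, the last $r$ entries of $f_N$ sweep through all moderate values near each point of $G$. The next lemma shows that these entries use up $r$ initial values.

\begin{lemma}\label{zoom}
Let $\epsilon\ge0$. Suppose that for every unit row $\xi'\in\R^l$ there is $g\in G$ with $z(g)\ne0$ and $\dist(z(g),\R\xi')\le\epsilon\|z(g)\|$. Then
\[
\liminf_{N\to+\infty}\kappa_{r+l-1}[f_N]\ge1/\epsilon,\qquad\text{where }1/0=+\infty .
\]
\end{lemma}

\begin{proof}
Suppose that the lower limit is a finite number $c$. Given $x\in\R^r$, let $\eta\in\R^r$ solve $a_j\cdot\eta=x_j$ for $j\le r$. Then $f_N(g+\eta/N)\to(z(g),x)$ for each $g\in G$. By (P3) and compactness, there is a unit row $\xi=(\xi',\xi'')\in\R^l\times\R^r$ such that
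\[
\|(z(g),x)\|\le c\,\dist\big((z(g),x),\R\xi\big)\qquad\text{for all }g\in G,\ x\in\R^r .
\]
If $\xi'=0$, a large multiple $x$ of $\xi''$ contradicts this. So $\xi'\neq0$, and we can choose $g$ and $\lambda\in\R$ with $z(g)\neq0$ and $\|z(g)-\lambda\xi'\|\le\epsilon\|z(g)\|$. Taking $x=\lambda\xi''$ gives $1\le c\epsilon$.
\end{proof}

\subsection{The epicycles $z$}

For $l=2$ we need a plane vector $z(g)$ whose directions, as $g$ runs over the $h$ points of $G$, leave no gap much larger than $1/h$. A single frequency may not provide so many directions. For instance, if $\omega=(15,10,6)$, then $h=15$, while $\vartheta_2$ and $\vartheta_3$ take only $3$ and $5$ values on $G$. We therefore use the frequencies as successive digits.

Put $G_r:=G$ and, for $j=r+1,\ldots,m$,
\[
G_j:=\{g\in G_{j-1}:\vartheta_j(g)=0\},\qquad q_j:=[G_{j-1}:G_j].
\]
Since the $a_j$ generate $\Z^r$, we have $G_m=\{0\}$ and $\prod_jq_j=h$. Let $s_0$ be the number of indices $j$ with $q_j>1$.

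\begin{lemma}\label{epi}
If $h>9^{s_0}$, there is a row $z$ of length $2$ that satisfies the hypothesis of Lemma \ref{zoom} with $\epsilon=9^{s_0}/h$.
\end{lemma}

\begin{proof}
The set $J:=\{j:q_j\ge10\}$ is not empty. Identify $\R^2$ with $\C$ and put
\[
z:=\sum_{j\in J}c_j\e^{\im\vartheta_j},\qquad c_j:=\prod_{i\in J,\ i<j}\frac{\pi}{q_i}.
\]
The first coefficient is $1$, and each later one is less than a third of the previous one. Hence $|z|\ge1/2$.

Fix a direction $\e^{\im\alpha}$. Start with $g=0$ and go through $j\in J$ in increasing order. We maintain the property that, just before step $j$,
\[
\Sigma_j:=\sum_{i\in J,\ i<j}c_i\sin(\vartheta_i(g)-\alpha)\quad\text{satisfies}\quad|\Sigma_j|\le c_j .
\]
This is trivial at the first step. At step $j$, choose $\varphi$ with $\Sigma_j+c_j\sin(\varphi-\alpha)=0$. On the coset $g+G_{j-1}$, the angles $\vartheta_i$ with $i<j$ are constant, while $\vartheta_j$ takes $q_j$ equally spaced values. Replace $g$ by a point of this coset at which $\vartheta_j$ is within $\pi/q_j$ of $\varphi$. The sum including the term $j$ then has modulus at most $c_j\pi/q_j$, as required for the next step.

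At the end, $|\mathrm{Im}(\e^{-\im\alpha}z(g))|\le\prod_{j\in J}\pi/q_j$. Since $2\pi<9$, and $q_j\le9$ for $j\notin J$,
\[
\frac{\dist(z(g),\R\e^{\im\alpha})}{|z(g)|}\le2\prod_{j\in J}\frac\pi{q_j}\le\prod_{j\in J}\frac9{q_j}\le\frac{9^{s_0}}h .\qedhere
\]
\end{proof}

\subsection{The values $\K_r(\omega)$ and $\K_{r+1}(\omega)$}

We can now state the main result.

\begin{theorem}\label{main}
Let $\omega_1,\ldots,\omega_m$ be distinct positive numbers of rank $r$ and height $h$.
\begin{itemize}
\item[a)] $\K_k(\omega)=+\infty$ for $1\le k\le r$.
\item[b)] $9^{\,r-m}\,h\le\K_{r+1}(\omega)\le5\cdot2^r(r+1)!\,h$.
\item[c)] $\K_{r+1}(\omega)\ge9^{-r\varpi(h)}h$, where $\varpi(h)$ is the number of primes dividing $h$. Hence, for fixed $r$, we have $\K_{r+1}(\omega)=h^{1+o(1)}$ as $h\to+\infty$, uniformly in $m$.
\end{itemize}
The lower bounds remain valid if the supremum defining $\K_k(\omega)$ is restricted to matrices of order $2m+1$.
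\end{theorem}

\begin{proof}
For a), apply Lemma \ref{zoom} with $l=1$, $z=\cos\vartheta_1$, $g=0$ and $\epsilon=0$. Then apply Lemma \ref{realize}; the rows have length $r+1\le2m$.

The upper bound in b) is Theorem \ref{upper} with $b_j=a_j$.

We next show that $\K_{r+1}(\omega)\ge9^{-s_0}h$. This is trivial if $h\le9^{s_0}$. Otherwise $r<m$, so $r+2\le2m$, and Lemmas \ref{epi}, \ref{zoom} and \ref{realize} apply. Since $s_0\le m-r$, the lower bound in b) follows.

For c), let $\Lambda:=\Z^r/(\Z a_1+\cdots+\Z a_r)$, a group of order $h$. For each prime $p\mid h$, at most $r$ of the vectors $a_j$, $j>r$, suffice to span $\Lambda/p\Lambda$. All these vectors together generate $\Lambda$. Number them immediately after $a_r$. Then $q_j=1$ for every later index, so $s_0\le r\varpi(h)$. Finally, $\varpi(h)=o(\log h)$.
\end{proof}

\begin{remark}\label{open}
Suppose $\kappa_k(A)>c$. Then there are a time $t_1$ and a neighborhood of $A$ in which every matrix satisfies $\max_{0\le t\le t_1}K(t,E)>c$ for every $E$ of dimension at most $k$. Indeed, each $E$ has a time at which $K(t,E)>c$, this inequality is stable under small changes of $A$ and $E$, and the set of subspaces is compact. So generic matrices also display these obstructions, over a finite time.
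\end{remark}

\subsection{An example}

For $\beta>0$, $\beta\ne1$, and $L,N>0$, consider
\[
A=\begin{bmatrix}
0&1&0&0&0\\
-1&0&0&0&0\\
0&0&0&\beta N^2&0\\
0&0&-\beta N^{-2}&0&0\\
L&L&L/N&L\beta N&-1
\end{bmatrix},
\]
with eigenvalues $\pm\im$, $\pm\im\beta$ and $-1$. This is the matrix $A_L$ of Lemma \ref{realize} for the row $(\cos t,\ \sin t,\ N^{-1}\cos\beta t,\ N\sin\beta t)$.

As $N\to+\infty$, the values of this row near $t=\pi j/\beta$, $j\in\Z$, approach all the rows
\[
(\cos(\pi j/\beta),\ \sin(\pi j/\beta),\ 0,\ x),\qquad x\in\R .
\]
Every plane in $\R^4$ is orthogonal to some unit row with third entry zero. So the argument of Lemma \ref{zoom} bounds $\kappa^*:=\liminf_N\liminf_L\kappa_2(A)$ from below.
\begin{itemize}
\item If $\beta=p/q$ in lowest terms, the angles $\pi j/\beta$ are, modulo $\pi$, the multiples of $\pi/p$. Hence $\kappa^*\ge1/\sin(\pi/2p)$, which exceeds $1273$ for $\beta=2.001$.
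\item If $\beta$ is irrational, these angles are dense, and $\kappa^*=+\infty$.
\item If $\beta=2$, Theorem \ref{main} gives $\kappa_2(A)\le40$ for all $L$ and $N$.
\end{itemize}

\section{The worst case for larger $k$}

\subsection{The resonance orders $\mu_k$}

A \emph{resonance} is a nonzero $\gamma\in\Z^m$ with $\gamma\cdot\omega=0$, and its \emph{order} is $\|\gamma\|_\infty$. For $r<k\le m$, any $k$ of the frequencies are rationally dependent. Let $\mu_k$ be the least integer such that each set of $k$ frequencies supports a resonance of order at most $\mu_k$. In particular, $\mu_m$ is the lowest order of a resonance.

The following lemma is proved in Appendix \ref{AB}.

\begin{lemma}\label{cover}
Let $3\le k\le m$. Suppose that $\omega_1,\ldots,\omega_k$ support no resonance of order less than the positive integer $\mu$. Then some row $f$ of length $k+1$ with entries in $\mathcal F$ has $\kappa_k[f]\ge\mu/(9k)$.
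\end{lemma}

\subsection{Bounds for $\K_k(\omega)$}

The next theorem shows that, for fixed $m$, $k$ initial values give a moderate bound exactly when every $k$ frequencies have a resonance of low order. The symbol $C_m$ denotes positive constants that depend only on $m$.

\begin{theorem}\label{more}
Let $\omega_1,\ldots,\omega_m$ be distinct positive numbers of rank $r$ and height $h$. Then $\K_{m+1}(\omega)\le C_m$. For $r<k\le m$,
\[
\frac{\mu_k}{9k}\le\K_k(\omega)\le C_m\min\big\{\mu_k^{\,m-k+1},\ h^{1/(k-r)}\big\}.
\]
In particular, if $r<m$, then $\K_m(\omega)$ equals $\mu_m$ up to factors depending only on $m$. For all $1\le r<k\le m$, the exponent $1/(k-r)$ cannot be lowered.
\end{theorem}

\begin{proof}
The bound for $\K_{m+1}(\omega)$ is Theorem \ref{upper} with $s=m$ and with the coordinate vectors as $b_j$.

\emph{The lower bound.} For $k\ge3$, use Lemmas \ref{cover} and \ref{realize}. For $k=2$, some pair of frequencies has rank $1$ and height $\mu_2$. The rows built for this pair in Section 4, viewed as functions of $t$, are also rows for $\omega$. By (P1) and Lemma \ref{realize}, $\K_2(\omega)\ge\mu_2/9$.

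\emph{The bound in terms of $\mu_k$.} The resonances of order at most $\mu_k$ span a space of dimension at least $m-k+1$. Otherwise some $m-k$ coordinates would determine the elements of this space, and none of these resonances would be supported on the other $k$ coordinates.

Choose $m-k+1$ independent ones, and let $\Gamma$ be the set of integer vectors in their real span. Then $\Z^m/\Gamma\cong\Z^{k-1}$. Let $b_j$ be the image of the $j$-th coordinate vector. The map $\gamma\mapsto\gamma\cdot\omega$ vanishes on $\Gamma$, so $\omega_j=b_j\cdot\nu'$ for some $\nu'\in\R^{k-1}$.

Let $I$ be a set of $k-1$ indices with $\det(b_j)_{j\in I}\ne0$. The modulus of this determinant is the index, in $\Z^{m-k+1}$, of the projection of $\Gamma$ onto the coordinates outside $I$. It is at most the modulus of the corresponding minor of the chosen resonances. Hence $H\le(m-k+1)!\,\mu_k^{m-k+1}$, and Theorem \ref{upper} applies with $s=k-1$.

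\emph{The bound in terms of $h$.} We use a net and a random projection, as in embedding theorems such as \cite{HK}. Let $A\in\mathcal A(\omega)$. All the matrices $M(\theta)$ have range in one $2m$-dimensional space and vanish on one subspace of codimension $2m$. By (P1), we may take them of order $2m$.

With $G$ as in Subsection \ref{G}, every $\theta$ has the form $g+\eta$, where $g\in G$ and $x:=(a_j\cdot\eta)_{j\le r}\in[-\pi,\pi]^r$. By Cramer's rule, $a_j\cdot\eta=\beta_j\cdot x$ with $\beta_j\in[-1,1]^r$ for all $j\le m$. So the set of all matrices $M(\theta)/\|M(\theta)\|$ is a union of $h$ sets of the form
\[
\Big\{\frac{X(x)}{\|X(x)\|}:x\in[-\pi,\pi]^r,\ X(x)\ne0\Big\},\quad
X(x)=\sum_{j=1}^m\big(\cos(\beta_j\cdot x)X_j+\sin(\beta_j\cdot x)X_j'\big).
\]
As the $\beta_j$, $X_j$ and $X_j'$ vary, these bounded sets have dimension at most $r$ and form one family definable in the o-minimal structure $\R_{\rm an}$ \cite{vdD}. By the uniform parametrization theorem \cite[Section 5]{PW}, each member of such a family is a union of a bounded number of images of unit cubes of dimension at most $r$, under $C^1$ maps with uniformly bounded derivatives. Therefore, for $0<\epsilon\le1$, there are at most $C_mh\epsilon^{-r}$ matrices $Z_i$ of norm $1$ such that every $M(\theta)/\|M(\theta)\|$ is within $\epsilon$ of one of them.

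Let $Y$ be a $2m\times k$ matrix of independent real standard Gaussians, and put $D:=2\sqrt{mk}$. By Markov's inequality, $\|Y\|\le\|Y\|_F\le D$ with probability at least $1/2$. The norm $\|Z_iY\|$ is at least the norm of a standard Gaussian vector in $\R^k$. So $\|Z_iY\|\le2D\epsilon$ has probability at most $(2D\epsilon)^k$.

Choose $\epsilon=c\,h^{-1/(k-r)}$, with $c>0$ depending only on $m$ and so small that $C_mh\epsilon^{-r}(2D\epsilon)^k<1/2$. Then some $Y$ has $\|Y\|\le D$ and $\|Z_iY\|>2D\epsilon$ for all $i$. Hence
\[
\|M(\theta)Y\|\ge D\epsilon\|M(\theta)\|\ge\epsilon\|Y\|\,\|M(\theta)\|\quad\text{for all }\theta .
\]
The range of $Y$ shows that $\kappa_k[M]\le1/\epsilon$, and Lemma \ref{asym} gives the bound.

\emph{Optimality of the exponent.} Let $\nu_1,\ldots,\nu_r$ be positive and rationally independent, and let $N>m$ be an integer. Take the $k$ frequencies
\[
\nu_1,\ N\nu_1,\ \ldots,\ N^{k-r}\nu_1,\ \nu_2,\ \ldots,\ \nu_r,
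\]
together with $j\nu_1$ for $2\le j\le m-k+1$. Then $h=N^{k-r}$. In a resonance among the first $k$ frequencies, the first nonzero coefficient is divisible by $N$. So $\mu_k\ge N$, and $\K_k(\omega)\ge h^{1/(k-r)}/(9k)$.
\end{proof}

\section{Reciprocal systems}

Call $A$ \emph{reciprocal} if $A^T=UAU$ for some symmetric orthogonal matrix $U$. An example is the undamped mechanical system in positions and momenta,
\begin{equation}\label{mech}
A=\begin{bmatrix}0&\mathsf M^{-1}\\-\mathsf S&0\end{bmatrix},\qquad U=\begin{bmatrix}0&I\\I&0\end{bmatrix},
\end{equation}
with symmetric positive definite mass and stiffness matrices $\mathsf M$ and $\mathsf S$.

If a reciprocal matrix has one simple rightmost pair, then $w$ is proportional to $(Uv)^T$. Thus $V_1=W_1$, and the supercritical case of \cite{M1} cannot occur. We now see how much of this protection survives with several pairs.

The range inclusion in the proof of the next lemma is a standard device for locally linearly dependent operators, going back to Amitsur; see \cite{BS}.

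\begin{lemma}\label{sym}
Let $\mathcal X$ be a linear space of real symmetric matrices, with $\dim\mathcal X<(k+1)(k+2)/2$. Then there are $k$ vectors that are not all annihilated by any nonzero member of $\mathcal X$.
\end{lemma}

\begin{proof}
For $\mathcal X\ne\{0\}$, let $s(\mathcal X):=\max_y\dim\mathcal Xy\ge1$. A generic $y$ attains this maximum and also has $y^TXy\ne0$ for some $X\in\mathcal X$. Fix such a $y$ and put $\mathcal X':=\{X\in\mathcal X:Xy=0\}$. Then $\dim\mathcal X=s(\mathcal X)+\dim\mathcal X'$.

Every $X\in\mathcal X'$ has range in $\mathcal Xy$. Indeed, if $Xx\notin\mathcal Xy$, then $\dim\mathcal X(y+\epsilon x)>s(\mathcal X)$ for small $\epsilon\ne0$. By symmetry, the range is also orthogonal to $y$. Since $\mathcal Xy$ is not orthogonal to $y$, we get $s(\mathcal X')\le s(\mathcal X)-1$.

Repeat the construction on $\mathcal X'$, and so on. If the space remaining after $k$ steps were nonzero, we would have $\dim\mathcal X\ge(k+1)+k+\cdots+1$, contrary to the hypothesis.
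\end{proof}

\begin{theorem}\label{recip}
Let $k\ge1$.
\begin{itemize}
\item[a)] Suppose $n<(k+1)(k+2)/2$. There is a constant $C_n$ such that every reciprocal $A\in\R^{n\times n}$ has a subspace $E$ of dimension at most $k$ with $K(t,E)\le C_n$ for all $t\in\R$.
\item[b)] Suppose that $n$ is even and $n\ge(k+1)(k+2)$. Then $\kappa_k(A)$ is unbounded over the matrices (\ref{mech}) of order $n$.
\end{itemize}
\end{theorem}

\begin{proof}
a) The matrices $UA^j$, $j\geq0$, are symmetric. By the Cayley--Hamilton theorem, they span a space of dimension at most $n$, which contains every $U\e^{tA}$.

For any nonzero space $\mathcal X$ of symmetric $n\times n$ matrices with $\dim\mathcal X\le n$, Lemma \ref{sym} gives $E$ and $c>0$ with $\|X|_E\|\ge2c\|X\|$ on $\mathcal X$. The same $E$ works, with constant $c$, for all nearby spaces of the same dimension. The Grassmannians are compact, so one constant serves all $\mathcal X$. Since $U$ is orthogonal, a) follows.

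b) Let $m=n/2$, and let $\Omega=\diag(\omega_j)$ have positive, rationally independent entries. For an invertible $T\in\R^{m\times m}$ and $L>0$, put
\[
A:=D\begin{bmatrix}0&\Omega\\-\Omega&0\end{bmatrix}D^{-1},\qquad D:=\diag(LT,\ L^{-1}T^{-T}).
\]
This has the form (\ref{mech}). As $L\to+\infty$, the upper right block of $M(\theta)/L^2$ equals $T\diag(\sin\theta_j)T^T$, and the other blocks tend to zero.

Now let $T$ tend to a matrix whose columns are the vectors $e_i+e_j$, $1\le i\le j\le k+1$, followed by zeros. This is possible because $m\ge(k+1)(k+2)/2$. The outer squares of these columns form a basis of the symmetric matrices on $\R^{k+1}\subset\R^m$. So the limiting function takes, for each unit $\xi\in\R^{k+1}$, a value that is a nonzero multiple of $\xi\xi^T$. Every subspace of dimension at most $k$ is orthogonal to such a $\xi$. Hence the limiting function has $\kappa_k[\,\cdot\,]=+\infty$, and Lemma \ref{asym}, (P1) and (P2) give b).
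\end{proof}

For even $n$, the number of initial values needed by reciprocal matrices of order $n$ therefore lies between $\sqrt n-2$ and $\sqrt{2n}$. In contrast, by Theorem \ref{main}, general matrices of order $2m+1$ need at least $m+1$. Taking $k=1$ in b) shows that a mass-spring system with three degrees of freedom can already be supercritical.

\section{Conclusion}

We have studied the least dimension of a subspace of initial values of (\ref{ode}) that contains a well-conditioned one at each late time. The results, all in the Euclidean norm, are the following.
\begin{itemize}
\item For simple rightmost pairs with prescribed frequencies of rank $r$, a bound independent of the eigenvectors requires exactly $r+1$ initial values. The supercritical case of \cite{M1} is the instance $m=r=1$. See Theorem \ref{main}.
\item With $r+1$ initial values, the worst case is the height $h$, up to factors depending only on $m$. The upper bound holds for any order and any Jordan structure. See Theorems \ref{upper} and \ref{main}.
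\item If $r<m$, the worst case with $m$ initial values is the lowest order of a resonance, up to factors depending only on $m$. With $m+1$ initial values it is at most $C_m$. So $\K_k(\omega)$ is known up to such factors for every $k$ when $m-r\le2$, and in particular for up to three pairs. See Theorem \ref{more}.
\item Reciprocal matrices of order $n$ need only about $\sqrt n$ initial values, whatever their spectrum. See Theorem \ref{recip}.
\end{itemize}

Three points remain open. For $r+1<k<m$, the bounds of Theorem \ref{more} do not determine the order of $\K_k(\omega)$ for every $\omega$. We do not know whether $9^{r-m}$ in Theorem \ref{main} can be replaced by a positive constant depending only on $r$. Finally, the constant $C_n$ in Theorem \ref{recip} comes from compactness and is not explicit.

\appendix

\section{The growth caused by a zero}\label{AA}

\begin{proof}[Proof of Lemma \ref{jensen}]
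Put $\widehat\zeta:=\zeta/\|\zeta\|$ and write $g=g_1\widehat\zeta+g'$ with $g'\perp\zeta$. The scalar $g_1$ is a standard complex Gaussian. The vector $g'$ is independent of $g_1$ and has the same law as $\e^{\im\varphi}g'$. Averaging over $\varphi$ and using the subharmonicity of the logarithm of the modulus of a polynomial, we get
\[
\E\log|p(\sigma g)|\ge\E\log|p(\sigma g_1\widehat\zeta)| .
\]
Write $p(x\widehat\zeta)=(1-x/\|\zeta\|)\,q(x)$, where $q$ is a polynomial with $q(0)=p(0)$. Subharmonicity gives $\E\log|q(\sigma g_1)|\ge\log|p(0)|$. Jensen's formula gives
\[
\E\log\Big|1-\frac{\sigma g_1}{\|\zeta\|}\Big|=\E\log^+\frac{\sigma|g_1|}{\|\zeta\|}\ge\log\frac\sigma{\|\zeta\|}-\frac{\gamma_{\rm E}}2 .
\]
Adding the last two estimates proves the lemma.
\end{proof}

\section{A row that nearly takes every direction}\label{AB}

\begin{proof}[Proof of Lemma \ref{cover}]
The row below is modeled on the symbol of a lattice Dirac operator. Let $c_j=1$ for all $j\le k$, except that $c_1=2$ if $k$ is even. For $\varphi\in\T^k$, put
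\[
F(\varphi):=\Big(\sin\varphi_1,\ \ldots,\ \sin\varphi_k,\ \sum_jc_j\cos\varphi_j\Big).
\]
We show that $f(\theta):=F(\vartheta_1,\ldots,\vartheta_k)$ has the required property. This row is nonzero, so the claim is trivial for $\mu=1$. Assume $\mu\ge2$.

\emph{Size and variation of $F$.} Let $\tau^2:=\sum_j\sin^2\varphi_j$. Every signed sum of the $c_j$ is odd, and $1-|\cos\varphi_j|\le\sin^2\varphi_j$. So the last entry of $F$ has modulus at least $1-2\tau^2$, and
\[
\|F\|\ge\max\{\tau,1-2\tau^2\}\ge1/2 .
\]
Since $\sum_jc_j^2\le2k$, we also have
\begin{equation}\label{lip}
\|F(\varphi)-F(\varphi')\|^2\le2k\sum_j|\e^{\im\varphi_j}-\e^{\im\varphi_j'}|^2 .
\end{equation}

\emph{Every line contains a value of $F$.} Let $\xi=(x,x_0)\in\R^k\times\R$ be nonzero. If $x=0$, take $\varphi=0$. Otherwise choose $j$ with $|x_j|$ maximal. Since $k\ge3$, there are signs $\epsilon_i$ with $|\sum_{i\ne j}\epsilon_ic_i|<c_j$: the sum can be made $1$ if $c_j=2$, and $0$ otherwise. For $y\in\R$, let $\lambda:=(y^2+x_j^2)^{-1/2}$ and define $\varphi$ by
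\[
\sin\varphi_i=\lambda x_i\ \ (\text{all }i),\qquad\cos\varphi_j=\lambda y,\qquad\cos\varphi_i=\epsilon_i\lambda\sqrt{y^2+x_j^2-x_i^2}\ \ (i\ne j).
\]
Then $F(\varphi)=\lambda\,(x,\chi(y))$, where
\[
\chi(y)=c_jy+\sum_{i\ne j}\epsilon_ic_i\sqrt{y^2+x_j^2-x_i^2}.
\]
The function $\chi$ is continuous and tends to $\pm\infty$ as $y\to\pm\infty$. So it takes the value $x_0$, and then $F(\varphi)\in\R\xi$.

\emph{Approximation of $\varphi$.} This step is the classical kernel proof of Kronecker's theorem, in quantitative form; see \cite{GM}. The Fej\'er--Korovkin kernel
\[
\Phi(x):=\frac2\mu\Big|\sum_{l=1}^{\mu-1}\sin\frac{\pi l}\mu\,\e^{\im lx}\Big|^2
\]
is nonnegative, has degree $\mu-2$ and has mean $1$. The mean of $\Phi(x)\cos x$ is $\cos(\pi/\mu)$. Put
\[
\Pi(\theta):=\prod_{j\le k}\Phi(\vartheta_j-\varphi_j),\qquad\Delta(\theta):=\sum_{j\le k}|\e^{\im\vartheta_j}-\e^{\im\varphi_j}|^2 .
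\]
Both $\Pi$ and $\Pi\Delta$ have degree less than $\mu$ in each $\vartheta_j$. There is no resonance of such an order, so their means over $\T^r$ are their constant terms. These are $1$ and $2k(1-\cos(\pi/\mu))\le k\pi^2/\mu^2$. Hence $\Delta(\theta)\le k\pi^2/\mu^2$ for some $\theta$.

For this $\theta$, (\ref{lip}) and $\|f(\theta)\|\ge1/2$ give
\[
\dist(f(\theta),\R\xi)\le\frac{\sqrt2\,\pi k}\mu\le\frac{9k}\mu\,\|f(\theta)\| .
\]
Since $\xi$ was arbitrary, (P3) gives $\kappa_k[f]\ge\mu/(9k)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ball} K.~Ball. The plank problem for symmetric bodies. Inventiones Mathematicae, 104 (1991), 535--543.

\bibitem{BS} M.~Bre\v{s}ar and P.~\v{S}emrl. On locally linearly dependent operators and derivations. Transactions of the American Mathematical Society, 351 (1999), 1257--1275.

\bibitem{Dixon} J.~D.~Dixon. Estimating extremal eigenvalues and condition numbers of matrices. SIAM Journal on Numerical Analysis, 20 (1983), 812--814.

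\bibitem{vdD} L.~van den Dries. A generalization of the Tarski--Seidenberg theorem, and some nondefinability results. Bulletin of the American Mathematical Society, 15 (1986), 189--193.

\bibitem{GKZ} I.~M.~Gelfand, M.~M.~Kapranov and A.~V.~Zelevinsky. Discriminants, resultants, and multidimensional determinants. Birkh\"auser, 1994.

\bibitem{GKP} A.~Glazyrin, R.~Karasev and A.~Polyanskii. Covering by planks and avoiding zeros of polynomials. arXiv:2112.05382.

\bibitem{GM} S.~M.~Gonek and H.~L.~Montgomery. Kronecker's approximation theorem. Indagationes Mathematicae, 27 (2016), 506--523.

\bibitem{HK} B.~R.~Hunt and V.~Yu.~Kaloshin. Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. Nonlinearity, 12 (1999), 1263--1275.

\bibitem{M0} S.~Maset. Asymptotic condition numbers for linear ordinary differential equations. arXiv preprint, as cited in \cite{M1}.

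\bibitem{M1} S.~Maset. Asymptotic condition numbers for linear ordinary differential equations: the generic real case. arXiv:2601.02079 (2026).

\bibitem{MV} V.~M\"uller and J.~Vr\v{s}ovsk\'y. Orbits of linear operators tending to infinity. Rocky Mountain Journal of Mathematics, 39 (2009), 219--230.

\bibitem{OM} O.~Ortega-Moreno. An optimal plank theorem. Proceedings of the American Mathematical Society, 149 (2021), 1225--1237.

\bibitem{Ph} P.~Philippon. Crit\`eres pour l'ind\'ependance alg\'ebrique. Publications Math\'ematiques de l'IH\'ES, 64 (1986), 5--52.

\bibitem{PW} J.~Pila and A.~J.~Wilkie. The rational points of a definable set. Duke Mathematical Journal, 133 (2006), 591--616.

\bibitem{Zhao} Y.~Zhao. Exploring a planet, revisited. The American Mathematical Monthly, 129 (2022), 678--680.

\end{thebibliography}
\end{document}
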